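# On a short proof of complexity bounds for feasibility problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bueno and Martínez bounded the number of iterations and evaluations of a regularization method for feasibility problems with hard and affordable constraints. They assume that the squared infeasibility has a Hölder continuous gradient on a compact convex set containing the affordable region, and that the subproblems can be solved approximately. We give a short, self-contained proof of these bounds, with explicit constants, based on one quadratic inequality satisfied by rejected steps. The original statement needs two adjustments: a logarithm must be rounded up, and the leading constant must depend on the initial regularization parameter when that parameter is large. Examples show that both are unavoidable. We also correct the companion result for non-degenerate problems.

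**Key words:** Complexity, Feasibility problem, Quadratic regularization, Hölder continuity.

## 1 Introduction

In a system of equations and inequalities, some constraints are often much easier to satisfy than others. One may then keep the easy ones satisfied while reducing a sum of squares $\Phi$ that measures the violation of the rest. The process ends when $\Phi\le\varepsilon$, or at a point that is stationary for $\sqrt\Phi$ with tolerance $\gamma$.

Cartis, Gould, and Toint [3] analyzed stopping rules of this kind for cubic regularization. Bueno and Martínez [2] considered quadratic regularization, possibly nonconvex easy constraints, and a Hölder continuous gradient. A later treatment with high-order models is [1]. The main theorem of [2], Theorem 2.3, bounds the total number of iterations and evaluations. Its proof passes through a proposition on the model error and two intermediate theorems, and it takes the essential estimates from Theorems 2.2 and 2.3 of Martínez [6].

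In this paper we prove that theorem from one short lemma and a count, using no result beyond the mean value theorem. The algorithm and the assumptions are those of [2]. The statement differs by the two adjustments mentioned in the abstract, without which it is false (Section 2.1).

The plan of bounding the regularization parameter, and then counting decreases and doublings, is standard. Eliminating the step length between a gradient estimate and a descent estimate goes back at least to Grapiglia and Nesterov [5]; see also [4, 6]. For a related method, Lemmas 3.3–3.6 and Theorem 3.7 of [4] obtain a step-dependent threshold for acceptance, convert it into a tolerance-dependent threshold, and bound accepted steps from below. Our simplification is to apply smoothness only to *rejected* steps. For these, the two failed tests combine into one homogeneous quadratic inequality, from which the step length cancels. No acceptance threshold or lower bound on the step has to be set up. This comparison is with the proofs in [2] and [4]; we have not examined the full texts of [1] and [6].

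**Notation**

The symbol $\|\cdot\|$ stands for the Euclidean norm and the induced matrix norm, and $h'$ for the Jacobian of $h$. Positive parts $v_+$ and minima of vectors are taken componentwise.

## 2 Main results

We seek $x\in\mathbb R^n$ satisfying the hard constraints
$$h(x)=0,\qquad g(x)\le0 \tag{1}$$
and the affordable constraints
$$h_E(x)=0,\qquad h_I(x)\le0. \tag{2}$$
All four vector functions are continuously differentiable. The set $\Omega$ defined by (2) lies in a compact convex set $C_0$ of diameter $D$. Let
$$\Phi(x)=\tfrac12\left(\|h(x)\|^2+\|g(x)_+\|^2\right).$$
A triple $(x,\lambda,\mu)$ is *admissible* if $x\in\Omega$, $\mu\ge0$, and $\min\{\mu,-h_I(x)\}=0$. Its KKT residual is
$$R=\|\nabla\Phi(x)+h_E'(x)^T\lambda+h_I'(x)^T\mu\|.$$

**Assumption A1** *For some $\beta\in(0,1]$ and $L>0$, one has $\|\nabla\Phi(x)-\nabla\Phi(y)\|\le L\|x-y\|^\beta$ whenever $x,y\in C_0$.*

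**Assumption A2** *Given $y\in\Omega$, a symmetric matrix $B$, $\sigma\ge0$, and $\theta>0$, some admissible triple $(x,\lambda,\mu)$ satisfies, with $s=x-y$,*
$$\nabla\Phi(y)^Ts+\tfrac12s^TBs+\sigma\|s\|^2\le0, \tag{3}$$
$$\|\nabla\Phi(y)+(B+2\sigma I)s+h_E'(x)^T\lambda+h_I'(x)^T\mu\|\le\theta\|s\|. \tag{4}$$

We now recall the method of [2], writing $\Phi_k=\Phi(x^k)$.

**Algorithm 2.1**

The data are $x^0\in\Omega$, $\alpha\in(0,1)$, and positive numbers $\varepsilon,\gamma,\sigma_{min},\theta,M$. Set $k\leftarrow0$.

**Step 1.** Obtain $x$ from Algorithm 2.2.

**Step 2.** If $\Phi(x)\le\varepsilon$ or $\Phi(x)>\Phi_k/2$, stop. Otherwise set $x^{k+1}=x$ and $k\leftarrow k+1$, and go to Step 1.

**Algorithm 2.2**

Set $y\leftarrow x^k$, $\ell\leftarrow0$, $\sigma\leftarrow\sigma_{min}$, and $\eta=\min\{0.99,\gamma\sqrt{\Phi_k}\}$.

**Step 1.** Choose a symmetric matrix $B$ with $\|B\|\le M$.

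**Step 2.** Compute a *trial*, that is, an admissible triple $(x,\lambda,\mu)$ satisfying (3) and (4).

**Step 3.** If $\Phi(x)\le\Phi_k/2$ or $R\le\eta$, return the trial.

**Step 4.** Test whether
$$\Phi(y)-\Phi(x)\ge\frac{\alpha\eta^2}{36\sigma}. \tag{5}$$
If not, *reject* the trial: set $\sigma\leftarrow2\sigma$ and go to Step 2.

**Step 5.** *Accept* the trial: set $y\leftarrow x$ and $\ell\leftarrow\ell+1$, and go to Step 1.

An *iteration* is an increment of $\ell$. An *evaluation* is a computation of $\Phi$ and $\nabla\Phi$ at one point. We have corrected two misprints in the algorithms of [2], reading $h_I(x^0)\le0$ for $g(x^0)\le0$, and $\sigma_\ell=\sigma$ for $\sigma_k=\sigma$.

Define
$$q=\frac{1-\beta}{\beta},\qquad K=L+(M+\theta)D^{1-\beta},\qquad S=\max\{\sigma_{min},(5K)^{1/\beta}\}.$$

**Lemma 2.1** *Under A1, every rejected trial satisfies $2\sigma\eta^q\le(5K)^{1/\beta}$.*

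*Proof.* Put $t=\|s\|$, $u=\sigma t$, and $v=Kt^\beta$. Since $t\le D$, we have $Lt^\beta+(M+\theta)t\le v$. By (4), A1, and the triangle inequality,
$$R\le 2\sigma t+Lt^\beta+(M+\theta)t\le2u+v.$$
By the mean value theorem, A1, and (3),
$$\Phi(y)-\Phi(x)\ge-\nabla\Phi(y)^Ts-Lt^{1+\beta}\ge\sigma t^2-\tfrac12Mt^2-Lt^{1+\beta}\ge t(u-v).$$
A rejected trial has $\eta<R$ and violates (5). Therefore
$$36u(u-v)\le36\sigma\,(\Phi(y)-\Phi(x))<R^2\le(2u+v)^2. \tag{6}$$
This forces $u<2v$, since otherwise the left end would be at least $18u^2$ and the right end at most $25u^2/4$. Hence $t>0$, and both $2\sigma t$ and $\eta$ are less than $5v$. Consequently,
$$2\sigma t\,\eta^q\le(5v)^{1+q}=(5K)^{1/\beta}\,t.$$
Dividing by $t$ gives the result. □

The next statement is Theorem 2.3 of [2] with explicit constants. We take $\varepsilon<\Phi_0$, since otherwise $x^0$ already has the required accuracy.

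**Theorem 2.1** *Suppose that A1 and A2 hold and that $\varepsilon<\Phi_0$. Let*
$$N=\left\lceil\log_2\frac{\Phi_0}{\varepsilon}\right\rceil,\qquad W=\max\left\{\Phi_0\,0.99^{-\frac{1+\beta}{\beta}},\ \gamma^{-\frac{1+\beta}{\beta}}\varepsilon^{\frac{\beta-1}{2\beta}}\right\},$$
$$c=\frac{18S}{\alpha},\qquad c_a=2+\log_2\frac{S}{\sigma_{min}}+q\,|\log_20.99|.$$
*Then Algorithm 2.1 stops at an admissible triple with $\Phi(x)\le\varepsilon$ or $R<\gamma\sqrt{2\Phi(x)}$. The total number of iterations of Algorithm 2.2 is at most*
$$cNW, \tag{7}$$
*and the total number of evaluations is at most*
$$N\left(cW+\frac{1-\beta}{\beta}\,|\log_2(\gamma\sqrt\varepsilon)|+c_a\right). \tag{8}$$

*Proof.* Whenever Algorithm 2.2 is called, $\varepsilon<\Phi_k\le2^{-k}\Phi_0$. So there are at most $N$ calls. Fix one of them; its trials exist by A2. Each value of $\sigma$ is either $\sigma_{min}$ or twice a rejected value. By Lemma 2.1 and $\eta<1$, we have $\sigma\le S\eta^{-q}$ throughout the call.

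After $r$ rejections, $\sigma=2^r\sigma_{min}$. Since $\eta\ge\min\{0.99,\gamma\sqrt\varepsilon\}$, it follows that
$$r\le\log_2\frac{S}{\sigma_{min}}+q\log_2\frac1\eta\le c_a-2+q\,|\log_2(\gamma\sqrt\varepsilon)|.$$

By (5), each acceptance lowers $\Phi(y)$ by at least $\alpha\eta^{2+q}/(36S)$. The value $\Phi(y)$ starts at $\Phi_k$ and, by Step 3, stays above $\Phi_k/2$. Thus
$$\ell\le c\,\Phi_k\,\eta^{-2-q}=c\max\left\{\Phi_k\,0.99^{-2-q},\ \gamma^{-2-q}\Phi_k^{-q/2}\right\}\le cW. \tag{9}$$

The call therefore ends. Counting its initial point and its last trial, it uses at most $\ell+r+2$ evaluations. Summing over the calls gives (7) and (8). Finally, if Algorithm 2.1 stops with $\Phi(x)>\varepsilon$, then $\Phi(x)>\Phi_k/2$, and Step 3 gives $R\le\gamma\sqrt{\Phi_k}<\gamma\sqrt{2\Phi(x)}$. □

**Remarks**

- In [2], the bounds (7) and (8) are printed with $|\log_2(\varepsilon/\Phi_0)|$ in place of $N$. Rounding up costs a factor of at most 2 when $\varepsilon\le\Phi_0/2$.

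- In [2], $c$ is said to depend only on $\alpha,\beta,\theta,L,M,D$. Our $c$ has this property when $\sigma_{min}\le(5K)^{1/\beta}$. For larger $\sigma_{min}$ it grows linearly, as any valid constant must (Section 2.1). Our $c_a$ depends only on parameters allowed in [2].

- For $\beta<1$, the factor $N$ in (7) can be replaced by a constant. If $j$ is the index of the last call, then $2^{j-k}\varepsilon<\Phi_k\le2^{-k}\Phi_0$. Summing the two terms in (9) as geometric series bounds the total number of iterations by $\left[2+(1-2^{-q/2})^{-1}\right]cW$.

We turn to the non-degeneracy assumption of [2], a form of gradient domination [7]. We state it after multiplying by $\sqrt{\Phi(x)}$ and rescaling the multipliers.

**Assumption A3** *For some $\kappa>0$, every admissible triple satisfies $R\ge\kappa\sqrt{\Phi(x)}$.*

**Corollary 2.1** *Suppose that A1, A2, and A3 hold, $\varepsilon<\Phi_0$, and $\gamma\le\kappa/\sqrt2$.*

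*(a) Algorithm 2.1 stops with $\Phi(x)\le\varepsilon$ within the bounds (7) and (8). If $\beta=1$ and the other data are fixed, both bounds are $O(|\log\varepsilon|)$ as $\varepsilon\to0$.*

*(b) If $\eta$ is replaced by $R$ in the test (5), the same conclusions hold with $\kappa/\sqrt2$ in place of $\gamma$ in $W$ and in (8).*

*Proof.* Assumption A3 excludes $R<\gamma\sqrt{2\Phi(x)}$, so (a) follows from Theorem 2.1.

With the modified test, rejected trials still satisfy (6), and accepted trials still satisfy (5) because $R>\eta$. So Lemma 2.1, Theorem 2.1, and (a) remain valid. Now $\gamma$ enters the algorithm only through the test $R\le\eta$. This test is redundant, since by A3 it implies $\Phi(x)\le\Phi_k/2$. Every run is therefore also a run with $\gamma=\kappa/\sqrt2$, which proves (b). □

Theorem 2.4 of [2] asserts the bounds in (b) for the unmodified algorithm, by the same redundancy argument. Part (a) confirms this when $\gamma=\kappa/\sqrt2$. The assertion fails for arbitrary smaller $\gamma$, because (5) also depends on $\gamma$, as the second example below shows. The device used in (b), a descent test based on the gradient at the new point, is due to [5]; see [4, Remark 2.1(d)].

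### 2.1 Examples

These examples only justify our departures from the statements in [2]. The proofs above do not use them.

Let $n=1$ and $0<\gamma\le a\le1$. Take as the only constraints $h(x)=\sqrt2\,ax=0$ and $h_I(x)=x^2-1\le0$, so that $\Phi(x)=a^2x^2$. Set
$$C_0=[-1,1],\qquad x^0=1,\qquad M=\theta=1,\qquad \alpha=1/2,\qquad \varepsilon=\Phi_0/2.$$
Assumption A1 holds with $\beta=1$ and $L=2$. Assumption A2 holds because global minimizers of the model on $[-1,1]$ are KKT points. Assumption A3 holds with $\kappa=2a$, since $R=2(a^2+\mu)|x|$. There is a single call of Algorithm 2.2, and it ends only when $\Phi(x)\le\Phi_0/2$.

Use a constant $B=b\in[0,1]$. For $\sigma=\sigma_{min}$, the unconstrained minimizer of the model is $x=\rho y$, where
$$\rho=1-\frac{2a^2}{b+2\sigma_{min}}.$$
Put $\delta=1-\rho^2$ and suppose that $18\sigma_{min}\delta\ge\gamma^2$. Then $|\rho|<1$, so $x=\rho y$ with $\mu=0$ is a valid trial. It satisfies (5), because
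$$\Phi(y)-\Phi(x)=\delta\,\Phi(y)>\frac{\delta\,\Phi_0}{2}\ge\frac{\gamma^2\Phi_0}{36\sigma_{min}}.$$
Thus no trial is rejected, and the call ends with $(1-\delta)^{\ell+1}\le1/2$. Bernoulli's inequality gives $\ell+1\ge1/(2\delta)$.

- *The constant $c$ must depend on $\sigma_{min}$.* Take $a=\gamma$, $b=0$, and $\sigma_{min}\ge1$. Then $\gamma^2/\sigma_{min}\le\delta\le2\gamma^2/\sigma_{min}$, so $\ell+1\ge\sigma_{min}/(4\gamma^2)$. Here $N=1$, and $W=\gamma^{-2}$ for small $\gamma$. Letting $\gamma\to0$ shows that each of (7) and (8) requires $c\ge\sigma_{min}/4$.

- *For the unmodified algorithm, $\gamma$ cannot be replaced by $\kappa/\sqrt2$.* Take $a=1$, $b=\gamma^2$, and $\sigma_{min}=1/2$. Then $\delta=4b/(1+b)^2\in[\gamma^2,4\gamma^2]$, so $\ell+1\ge1/(8\gamma^2)$. This is unbounded as $\gamma\to0$, although $\kappa=2$ and every other quantity in the bounds of [2, Theorem 2.4] is fixed.

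- *The unrounded logarithm is not a valid factor.* In either example, fix $\gamma$ so small that $\ell\ge1$, and let $\varepsilon$ increase to $\Phi_0$. The call does not change, whereas the unrounded bounds tend to zero.

## 3 Final remarks

Smoothness enters the proof only in Lemma 2.1. The affordable constraints contribute the same multiplier term to (4) and to $R$, and this term cancels. For this reason, convexity of $\Omega$ and bounds on the multipliers are never needed. The matrix $B$ enters only through $\|B\|\le M$, so the results also hold if it is changed after each rejection.
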